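# HOW MUCH MUST TEAMWORK REINFORCEMENT LEARNING LEAK? LINEAR REWARDS VERSUS CONCAVE UTILITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In teamwork reinforcement learning, each agent controls a private block of a Markov decision process, and a team lead coordinates the agents through prices. We ask how much these prices must reveal beyond the optimal solution itself. We study planning with known local models and a trusted lead, and measure leakage by mutual information. For linear rewards, a fixed discount factor and $k$ incoming states, we give a perturbed value iteration in which the entire history of a price leaks $O(\log k\cdot\log\log(k/\varepsilon))$ nats at accuracy $\varepsilon$. A variant leaks $O(k\log k)$ nats per price, however small $\varepsilon$ is. Neither bound depends on the size of the blocks. Conversely, for large $k$ and small constant $\varepsilon$, every protocol whose agents upload at most $e^{ck}$ bits leaks $\Omega(k)$ nats to some agent. Concave utilities behave differently. For a well-conditioned quadratic utility of $d$-dimensional contributions, the least possible leakage is $\Theta(d\log(1/\varepsilon))$, provided $d$ is large and the upload budget and $\log(1/\varepsilon)$ are at most $e^{cd}$. In that case no protocol is more private, up to a constant factor, than openly exchanging quantized iterates.

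## 1 INTRODUCTION

Dividing the states of a Markov decision process (MDP) among several decision makers is a classical approach to large planning problems Dean and Lin (1995). More recently it has been proposed as a way to protect privacy. In the teamwork RL model of Yu *et al.* (2022), each agent owns a block of states, and a team lead steers the agents toward the optimum of a concave utility by reshaping their rewards. Jin *et al.* (2024) study a related federated model with linear rewards. In both works, privacy means that certain local data are never transmitted.

What is transmitted still depends on those data. Each price sent to an agent is computed from her teammates' responses to earlier prices, and those responses describe policies that the team may never adopt. Over many iterations, an agent could learn much more than the answer she came for.

In this work, we determine how much of this leakage is unavoidable. We give each agent the **exact optimal solution** for free and count only what she learns in addition. We also let the lead be **fully trusted**. Leakage would then vanish if the agents uploaded their whole blocks, but that defeats the purpose of dividing the problem. We therefore consider protocols in which the amount disclosed to the lead is bounded in terms of the interface between the blocks.

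Our contributions are the following.

- **A protocol whose leakage does not grow with the accuracy.** For linear rewards, a value iteration with shrinking noise leaks a bounded amount no matter how long it runs. Adding randomized price markdowns gives a second bound: for a fixed discount factor, each price leaks $O(\log k\cdot\log\log(k/\varepsilon))$ nats over the whole run (Theorem 1). The agents only solve ordinary local MDPs.
- **A lower bound for all protocols.** For every fixed discount factor and small constant accuracy, disclosure at most $e^{ck}$ forces leakage $\Omega(k)$ when $k$ is large (Theorem 2). Thus the markdown protocol is optimal in $k$ up to logarithmic factors. On the hard instances, one agent learns a constant fraction of the other's private data, all of it concerning actions that are never played.
- **A separation between linear rewards and concave utilities.** For a quadratic utility with condition number $3$, the optimal leakage is $\Theta(d\log(1/\varepsilon))$ when $d$ is large and the disclosure and $\log(1/\varepsilon)$ are at most $e^{cd}$ (Theorem 3). In this range, every further digit of accuracy costs $\Omega(d)$ nats.

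Earlier protocols that reveal only their output are known for problems such as medians and shortest paths Aggarwal *et al.* (2010); Brickell and Shmatikov (2005). To our knowledge, neither accuracy-independent upper bounds nor protocol-independent lower bounds on this leakage were known for MDPs. Related work is discussed in Appendix A.

## 2 A PRIVACY MODEL FOR TEAMWORK RL

### 2.1 Problem Formulation

Consider a finite MDP with discount factor $\gamma\in(0,1)$, horizon $H=1/(1-\gamma)$, initial distribution $\Xi$ and rewards $r(s,a)\in[-1,1]$. Action sets may depend on the state. Information is measured in nats.

**Team and state blocks** The states are partitioned among $N$ agents. A state is *incoming* if it can be entered from another block. Let $I$ be the set of incoming states and $k=|I|$. Let $E_i\subseteq I$ be the set of states to which block $i$ can hand off, and put $\bar k=\max_i|E_i|$. The transitions between blocks are public, as are $\gamma$ and $\Xi$. The internal states, actions, transitions, rewards and features of agent $i$ form her private block $B_i$. We write $B=(B_1,\dots,B_N)$.

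**Team objective** Let $\mu^\pi$ be the unnormalized discounted occupancy measure of a policy $\pi$, and let $\mu_i^\pi$ be its restriction to block $i$. The team maximizes
$$R(\pi)=\langle r,\mu^\pi\rangle+\rho(g_1,\dots,g_N),\qquad g_i=C_i\mu_i^\pi,$$
where $C_i$ is the feature matrix of agent $i$ and $\rho$ is a public concave function. We speak of *linear rewards* when $\rho=0$.

**Protocols** Each agent talks to the lead over a private channel, on which the two alternate sending self-delimiting finite strings. All parties follow the protocol, may randomize, and have unlimited computing power. The protocol halts almost surely, and each agent outputs a stationary local policy. It is *$\varepsilon$-accurate* if, on every instance of the class considered, the joint policy is $\varepsilon$-optimal with probability at least $2/3$. Let $\Pi_i$ be the transcript on the channel of agent $i$.

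### 2.2 Leakage and Disclosure

**The solution** Fix an optimal policy $\pi^*$ for each instance. For linear rewards, take it to be optimal from every state. Let $\mathrm{sol}(B)$ consist of $\pi^*$ together with the reward, features and transition probabilities of every action that $\pi^*$ plays. It determines the optimal occupancy measure and, for linear rewards, the optimal values.

**Leakage to an agent** We define
$$\mathrm{Leak}_i=\sup\ I\big(B;\Pi_i\mid B_i,\mathrm{sol}(B)\big),$$
where the supremum is over finitely supported priors on instances. A generous definition of $\mathrm{sol}$ makes the lower bounds stronger. Our upper bound for linear rewards uses only the optimal values of the incoming states.

**Disclosure to the lead** A protocol has *disclosure* at most $D$ if $I(B_i;\Pi_i)\le D$ for every agent $i$, every fixed choice of the other blocks, and every prior on $B_i$. This holds if each agent sends at most $D$ bits. We always take $D\ge1$. The number of rounds and the length of the lead's messages are unrestricted.

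## 3 A LOW-LEAKAGE ALGORITHM FOR LINEAR REWARDS

In this section we take $\rho=0$ and $k\ge 1$. We first reduce the problem to the incoming states and then describe the algorithm.

### 3.1 Local MDPs with Exit Prices

Given prices $y\in\mathbb R^I$, the *local MDP* of agent $i$ is her block, stopped when the process leaves it, with terminal payment $y(s')$ for a hand-off to $s'$. From an incoming state $s$ of her block, a deterministic stationary local policy $a$ has value $r_a+p_a\cdot y$. Here $r_a$ is the expected discounted reward before the exit, and $p_a$ is the discounted exit distribution. The vector $p_a$ is nonnegative, is supported on $E_i$, and satisfies $\|p_a\|_1\le\gamma$.

Let $A_s$ be the set of these policies, viewed from $s$. The optimal values of the incoming states satisfy
$$v^*(s)=\max_{a\in A_s}\ r_a+p_a\cdot v^*. \tag{1}$$

### 3.2 Perturbed Value Iteration

For a number of rounds $T$, set
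$$h=\frac1{4H},\qquad \sigma_t=2H(1-h)^t,\qquad \lambda=\frac1{1-e^{-h}},\qquad \xi=\frac{\sigma_T}{T}.$$

**Algorithm 1** Perturbed value iteration with markdowns

**Initialize:** $v_0=-H\mathbf 1$ and $m_0=0$ in $\mathbb R^I$.

**for** $t=1,\dots,T$ **do**

1. The lead draws $\zeta_t\in\mathbb R^I$ with independent entries of density $\frac12e^{-|x|}$ and sets
$$y_t=v_{t-1}+\sigma_t(\zeta_t-m_{t-1}).$$
Agent $i$ receives the entries in $E_i$, rounded down to multiples of $\xi$.
2. In parallel, each agent solves her local MDP at these prices. For each of her incoming states $s$, she reports the pair $(r_a,p_a)$ of the resulting policy, with $r_a$ accurate to $\xi/4$ and each entry of $p_a$ accurate to $\xi/(4kH)$.
3. The lead evaluates $r_a+p_a\cdot v_{t-1}$ from the report and subtracts $\xi/2$. It sets $v_t(s)$ to the larger of this number and $v_{t-1}(s)$.
4. The lead sets $d_t=(v_t-v_{t-1})/\sigma_t$, draws independent counts $\nu_t(s)\sim\mathrm{Poisson}(\lambda d_t(s))$, and sets $m_t=m_{t-1}+h\nu_t$.

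**Output:** the local policies found in round $T$.

We call $m_t$ the *markdown*. The *plain variant* omits step 4 and keeps $m_t=0$.

**Theorem 1** (Bounded leakage). *Let $\varepsilon\in(0,1)$ and $T=\lceil cH\ln(2kH/\varepsilon)\rceil$, where $c$ is a large absolute constant. Both variants of Algorithm 1 are $\varepsilon$-accurate for linear rewards, and the agents send $O(k^2H\ln^2(2kH/\varepsilon))$ bits in total.*

*For every $E\subseteq I$, the law of the price history $(y_t(s))_{t\le T,\,s\in E}$ is within KL divergence $|E|\,\Lambda$ of a law that depends only on $(v^*(s))_{s\in E}$ and public parameters. Here*
$$\Lambda=\begin{cases}O\big(H^2\ln(2\bar k)\,\ln(2+\ln(k/\varepsilon))\big)&\text{with markdowns,}\\[2pt] O\big(kH^2\ln(2H)\ln(2\bar k)\big)&\text{for the plain variant.}\end{cases}$$
*In particular, $\mathrm{Leak}_i\le|E_i|\,\Lambda$.*

The second bound does not involve $\varepsilon$. The first charges each agent only for her own exits. Taking $E$ to be a union of exit sets covers any coalition of agents.

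**Why the leakage is small** Prices centered at $v^*$ would reveal nothing beyond $v^*$. The actual center is off by $v^*-v_{t-1}$, which costs at most $(v^*-v_{t-1})/\sigma_t$ nats per price. The usual contraction argument only keeps this ratio bounded, so it gives leakage proportional to $T$. We show that the ratio is summable over all rounds.

Consider an agent's expected gain from responding optimally to noise of size $\sigma$, divided by $\sigma$. This quantity lies in $[0,1+\ln\bar k]$ and decreases with $\sigma$. An agent is likely to pick a policy whose suboptimality is comparable to $\sigma$ only if the quantity drops at that scale. Each state therefore has a finite budget for creating errors, shared among all scales.

**Why markdowns help** An error created at one state can be inherited by all the others, which accounts for the factor $k$ in the plain variant. Markdowns steer the agents away from states whose estimates are still moving. A regret argument then compares the inherited error with that of the single policy $\pi^*$. The markdowns reveal information themselves, so we change them only by rare jumps, each of which costs about $\ln T$ nats.

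## 4 LOWER BOUNDS FOR ARBITRARY PROTOCOLS

We now show that leakage cannot be eliminated. Throughout this section, $c_0=10^{-5}$.

### 4.1 Linear Rewards

**Theorem 2** (Linear leakage is necessary). *For every $\gamma\in(0,1)$ there are $c,k_0>0$ such that the following holds. Let $k\ge k_0$, $D\le e^{c_0k}$ and $\varepsilon\le\gamma^2/3200$. Consider any protocol with disclosure at most $D$ that is $\varepsilon$-accurate on two-agent instances with linear rewards and at most $k$ incoming states. Then*
$$\mathrm{Leak}_2\ge ck.$$

In the hard instances, agent 1 has two actions per incoming state, and her private data consist of $O_\gamma(k)$ bits. Agent 2 has $\lceil(D+k)^2\rceil$ actions per incoming state. Thus polynomial disclosure already fails on instances of polynomial size.

### 4.2 Concave Utilities

Let $\mathcal Q_d$ be the class of two-agent instances in which there are no transitions between blocks, the contributions $g_1,g_2$ lie in the unit ball of $\mathbb R^d$ under every policy, and
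$$\rho(g_1,g_2)=\langle g_1,g_2\rangle-\|g_1\|^2-\|g_2\|^2. \tag{2}$$
This utility is $1$-strongly concave and $3$-smooth.

**Theorem 3** (Tight leakage for a concave utility). *There are absolute constants $c,d_0>0$ such that the following holds. Let $d\ge d_0$, $\varepsilon\le10^{-6}$ and $D+\ln(1/\varepsilon)\le e^{c_0d}$. Every protocol with disclosure at most $D$ that is $\varepsilon$-accurate on $\mathcal Q_d$ has*
$$\mathrm{Leak}_2\ge c\,d\ln(1/\varepsilon).$$
*Conversely, a deterministic $\varepsilon$-accurate protocol for $\mathcal Q_d$ exchanges $O(d\ln(1/\varepsilon))$ bits in total, so its leakage and disclosure are both $O(d\ln(1/\varepsilon))$.*

The hard instances here have $(D+d\ln(1/\varepsilon))^{O(\ln(1/\varepsilon))}$ actions per state.

Both lower bounds treat the lead and agent 1 as a single party. They therefore apply to any finite-precision implementation of the mechanism of Yu *et al.* (2022) that meets the accuracy and disclosure conditions. They continue to apply if the lead is replaced by secure aggregation or trusted hardware.

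### 4.3 Reduction from a Lookup Problem

Agent 1 holds two records, and agent 2 holds a large table containing one of them. They must find the shared record. We show that, with constant probability, agent 2 learns a good deal about the other record. Until the table has been consulted, the two records play symmetric roles, so the wrong one is singled out first about half of the time.

An MDP cannot encode arbitrary pairs of records, because its Bellman operator is a contraction. We use records whose numerical parts are close in $\ell_\infty$. A hypercontractive inequality shows that this closeness does not conceal the second record. With the utility (2), the construction can be repeated at $\Theta(\ln(1/\varepsilon))$ scales in the same coordinates. Theorem 1 limits such repetition for linear rewards.

## 5 CONCLUSION AND DISCUSSION

Keeping local data out of the messages does not keep them private. With linear rewards and a fixed discount factor, the unavoidable leakage is nearly linear in the size of the interface, and it stays bounded as the accuracy improves. With a concave team utility, it can be as large as the entire communication of a simple iterative method.

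Several questions remain open. For linear rewards, our accuracy-independent bound on the total leakage is $\tilde O(k^2)$, against a lower bound of $\Omega(k)$. We have not determined the right dependence on $H$. We do not treat shared cost constraints or learning from samples. Finally, our results are information-theoretic. They do not rule out computational privacy based on homomorphic encryption Gentry (2009).

## APPENDIX

**Roadmap:** Appendix A reviews related work, and Appendix B proves Theorem 1. Appendix C analyzes the lookup problem. Appendices D and E use it to prove Theorems 2 and 3.

## A RELATED WORK

**Leakage Beyond the Output** The study of information revealed in addition to a function's value goes back to Bar-Yehuda *et al.* (1993). Li *et al.* (2020) formulate mutual-information criteria for distributed processing, and Yu *et al.* (2026) study nonlinear aggregation. Aggarwal *et al.* (2010), Brickell and Shmatikov (2005), and shelat and Venkitasubramaniam (2015) design protocols whose intermediate results can be simulated from the output. Theorem 2 rules out this approach for MDPs under bounded disclosure, and Theorem 1 gives an approximate substitute.

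**Differentially Private Optimization** Hsu *et al.* (2016) privatize dual prices, and Salgia *et al.* (2025) study trade-offs among accuracy, communication and privacy. Geometrically shrinking Laplace noise is used by Huang *et al.* (2015). Differential privacy also protects the output and so limits the accuracy. We allow the output to be revealed and ask for arbitrarily high accuracy.

**Perturbation and Smoothing** The pairs $(r_a,p_a)$ are the option models of Sutton *et al.* (1999). Our analysis borrows the perturbed leader and the idea of lazy updates from Kalai and Vempala (2005), and the smoothed potential from Abernethy *et al.* (2014). Vieillard *et al.* (2020) use averaging within value iteration. Mean width serves as a finite budget in nested convex body chasing Bubeck *et al.* (2020).

**Lookup Lower Bounds** The lookup problem is related to private information retrieval Chor *et al.* (1998), lopsided set disjointness Pătraşcu (2011), and expansion-based lower bounds for near neighbor search Panigrahy *et al.* (2010). In our problem the table owner is allowed to learn the retrieved record, and the two queries are strongly correlated.

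## B PROOF OF THEOREM 1

Put $\alpha=1-h$, $w=1+\ln\bar k$, $e_t=v^*-v_t$ and $u_t=e_t/\sigma_t$. As long as $\|v_{t-1}\|_\infty\le H$, the number computed in step 3 is at most $r_a+p_a\cdot v_{t-1}$ and within $\xi$ of it. By (1) and induction, $-H\mathbf 1\le v_t\le v^*$. Thus $u_t\ge0$ and $\|u_0\|_\infty\le1$.

For $a\in A_s$, let $\Delta_a=v^*(s)-r_a-p_a\cdot v^*\ge0$. Let $p_s^*$ be the exit vector of a policy with $\Delta_a=0$. With $\zeta$ a standard Laplace vector, define
$$F_s(x,\sigma)=\mathbb E\max_{a\in A_s}\big[p_a\cdot(\zeta-x)-\Delta_a/\sigma\big].$$
The noise is centered, and the maximum of $\bar k$ independent standard exponentials has mean at most $w$. Hence
$$-p_s^*\cdot x\le F_s(x,\sigma)\le w\qquad\text{for }x\ge0. \tag{3}$$

In round $t$, write $\ell_a=\Delta_a+p_a\cdot e_{t-1}=v^*(s)-r_a-p_a\cdot v_{t-1}$. Then
$$r_a+p_a\cdot y_t=v^*(s)+\sigma_t\big[p_a\cdot(\zeta_t-m_{t-1})-\ell_a/\sigma_t\big]. \tag{4}$$
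Since $\xi/\sigma_t\le1/T$, the policy $a$ chosen by the agent maximizes the bracket up to an error of $1/T$. For this policy, step 3 gives
$$u_t(s)\le\ell_a/\sigma_t+1/T. \tag{5}$$

### B.1 The Normalized Errors Are Summable

**Lemma 1** (Rare jumps dominate a small shift). *Let $d\ge0$ be a vector, and let $\nu(s')\sim\mathrm{Poisson}(\lambda d(s'))$ be independent. Then $\mathbb E F_s(x+h\nu-d,\sigma)\le F_s(x,\sigma)$.*

*Proof.* Treat one coordinate at a time. Since $p_a\ge0$, the function to be considered has the form $G(x)=\mathbb E g(\zeta-x)$, where $g$ is nondecreasing and Lipschitz.

Let $f$ be the Laplace density. Then $-G'(x)=\int g'(y)f(y+x)\,dy$, and $f(y+\theta)\ge e^{-\theta}f(y)$ for $\theta\ge0$. Integrating over $\theta\in[0,h]$ gives
$$G(x)-G(x+h)\ge-(1-e^{-h})G'(x).$$
With $X=x+h\nu-d$, it follows that
$$\frac{\partial}{\partial d}\,\mathbb E G(X)=\mathbb E\big[\lambda(G(X+h)-G(X))-G'(X)\big]\le0.\qquad\square$$

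**Lemma 2** (With markdowns). *For every $s$,*
$$\sum_{t=1}^T\mathbb E u_t(s)\le32H^2w,\qquad \mathbb E m_T(s)\le15Hw.$$

*Proof.* Put $z_t=m_t+u_t$ and $x_t=m_{t-1}+e_{t-1}/\sigma_t$. Given the past, the expected maximum of the bracket in (4) is $F_s(x_t,\sigma_t)$. If $\sigma_t$ is replaced by $\sigma_{t-1}$ in the bracket, the expected maximum becomes $F_s(z_{t-1},\sigma_{t-1})$. This replacement raises the score of the chosen policy by $h\ell_a/\sigma_t$. By (5),
$$F_s(z_{t-1},\sigma_{t-1})\ge F_s(x_t,\sigma_t)+h\,\mathbb E[u_t(s)\mid\text{past}]-2/T.$$

Next, $z_t=x_t+h\nu_t-d_t$. Applying Lemma 1 conditionally on $x_t$ and $d_t$ gives $\mathbb E F_s(z_t,\sigma_t)\le\mathbb E F_s(x_t,\sigma_t)$. We sum over $t$ and use (3):
$$h\sum_{t=1}^T\mathbb E u_t(s)\le w+2+p_s^*\cdot\mathbb E z_T. \tag{6}$$

Let $S$ be the maximum over $s$ of the left side, which is finite. We have $h\lambda\le1+h$ and $d_t=u_{t-1}/\alpha-u_t$. Therefore, in every coordinate,
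$$\mathbb E z_T\le(1+h)\,\mathbb E\Big[u_T+\sum_{t=1}^Td_t\Big]=\frac{1+h}{\alpha}\,\mathbb E\Big[u_0+h\sum_{t=1}^{T-1}u_t\Big]\le\frac{1+h}{\alpha}(1+S). \tag{7}$$
Since $\gamma=1-4h$, we have $\gamma(1+h)/\alpha\le1-2h$. Substituting (7) into (6) yields $S\le w+2+(1-2h)(1+S)$. Hence $S\le2H(w+3)\le8Hw$, which proves the first claim. The second follows from (7), because $m_T\le z_T$ and $(1+h)/\alpha\le5/3$. $\square$

**Lemma 3** (Plain variant). $\sum_{t=1}^T\mathbb E\|u_t\|_\infty=O(kH^2w\ln(2H))$.

*Proof.* Let $\Psi_s(\sigma)=\max_{a\in A_s}[p_a\cdot\zeta_t-\Delta_a/\sigma]$, which is nondecreasing in $\sigma$. By (4), the chosen policy satisfies
$$p_a\cdot\zeta_t-\ell_a/\sigma_t\ge\Psi_s(\sigma_t)-\frac\gamma\alpha\|u_{t-1}\|_\infty-\frac1T.$$
Since $\ell_a\ge\Delta_a$, it also satisfies $p_a\cdot\zeta_t-h\ell_a/\sigma_t\le\Psi_s(\sigma_t/h)$. Subtracting and using (5) gives
$$\alpha u_t(s)\le\Psi_s(\sigma_t/h)-\Psi_s(\sigma_t)+\frac\gamma\alpha\|u_{t-1}\|_\infty+\frac2T.$$
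The differences of $\Psi_s$ are nonnegative, so their maximum over $s$ is at most their sum. Thus
$$\alpha\,\mathbb E\|u_t\|_\infty\le\sum_s\big[F_s(0,\sigma_t/h)-F_s(0,\sigma_t)\big]+\frac\gamma\alpha\mathbb E\|u_{t-1}\|_\infty+\frac2T.$$

Put $t_0=\lceil h^{-1}\ln(1/h)\rceil$ and extend $\sigma_t$ to negative $t$ by the same formula. Then $\sigma_t/h\le\sigma_{t-t_0}$. The function $F_s(0,\cdot)$ is nondecreasing with values in $[0,w]$, so the brackets for each $s$ sum over $t$ to at most $t_0w$. Finally, $\alpha-\gamma/\alpha\ge2h$. We obtain $2h\sum_t\mathbb E\|u_t\|_\infty\le kt_0w+3$. $\square$

### B.2 Leakage

Consider the variant with markdowns and put $\bar\nu=60H^2w$. By Lemma 2, $\sum_t\mathbb E\nu_t(s)\le\bar\nu$.

Define a reference process on the coordinates in $E$. Its counts $\nu_t(s)$ are independent geometric variables on $\{0,1,\dots\}$ with mean $\bar\nu/T$. Its markdowns are $m_t=h\sum_{t'\le t}\nu_{t'}$, and its prices are
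$$y_t(s)=v^*(s)+\sigma_t(\zeta_t(s)-m_{t-1}(s)).$$
We apply the chain rule for KL divergence to the joint sequence of prices and counts in $E$. By convexity, conditioning the real process on its full past can only increase each term.

Given that past, the real and reference laws of $y_t(s)$ are Laplace laws of scale $\sigma_t$ whose centers differ by $e_{t-1}(s)$. Their divergence is at most $u_{t-1}(s)/\alpha$. By Lemma 2, these terms total $O(H^2w)$ per coordinate.

The terms for the counts are at most the corresponding cross-entropies. Per coordinate, these total at most
$$T\ln(1+\bar\nu/T)+\bar\nu\ln(1+T/\bar\nu)\le\bar\nu\big(1+\ln(1+T/\bar\nu)\big).$$
Since $T/\bar\nu=O(1+\ln(k/\varepsilon))$, discarding the counts gives the first value of $\Lambda$. In the plain variant there are no counts, and Lemma 3 gives the second value.

The transcript $\Pi_i$ is a function of $B_i$ and the prices in $E_i$, and $\mathrm{sol}(B)$ determines $v^*$. Conditional mutual information is at most the expected divergence from any reference law determined by the conditioning variables. Hence $\mathrm{Leak}_i\le|E_i|\Lambda$.

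### B.3 Accuracy and Communication

Suppose all agents play optimally for prices $y$ with $\|y-v^*\|_\infty\le\delta$, and let $\pi$ be their joint policy. Let $V$ be the vector of optimal local values at all states. Local values are $\gamma$-Lipschitz in the prices, so
$$\|V-V^*\|_\infty\le\gamma\delta,\qquad\|V^\pi-V\|_\infty\le\gamma(\|V^\pi-V^*\|_\infty+\delta).$$
It follows that $\|V^\pi-V^*\|_\infty\le2H\delta$.

By Lemmas 2 and 3, the rounded prices of round $T$ have expected $\ell_\infty$ error $O(\sigma_Tk^2H^3w)$ in either variant. For large $c$, the expected loss is therefore at most $\varepsilon/3$, and Markov's inequality gives $\varepsilon$-accuracy. In each round the agents send $O(k^2)$ numbers of $O(\ln(2kH/\varepsilon))$ bits each. $\square$

## C THE LOOKUP PROBLEM

Fix integers $n\ge2$ and $b,q\ge1$, and let $Q=\{-1,-1+1/q,\dots,1\}$. A *record* is an element of $\Omega=[n]\times Q^b$, and its first component is its *label*. Let $U$ be the uniform law on $\Omega$.

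Draw $X=(J,x)$ from $U$. Form $X'=(J',x')$ by taking $J'$ uniform on $[n]\setminus\{J\}$ and moving each coordinate of $x$ independently by $-1/q$, $0$ or $1/q$, with equal probabilities. A move that would leave $Q$ is cancelled. The law $\kappa$ of $(X,X')$ is symmetric, and $\|x-x'\|_\infty\le1/q$.

In a *lookup*, Alice receives the list $A$ consisting of $X$ and $X'$ in random order. Bob receives a table $Z=(z_1,\dots,z_n)$, uniform on $(Q^b)^n$ subject to $z_J=x$. We call $X$ the *planted record*.

We use the following result of Ahlswede and Gács (1976). For a symmetric, irreducible, aperiodic Markov kernel $P$ on a finite set, there is $r\in(1,2)$ such that $\|P^{\otimes b}f\|_2\le\|f\|_r$ for all $b$ and $f$. The norms are taken under the uniform law.

For $S\subseteq\Omega$, apply this to the function $f(x)$ equal to the fraction of labels $j$ with $(j,x)\in S$. Since $0\le f\le1$,
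$$\kappa(S\times S)\le\frac n{n-1}\langle f,P^{\otimes b}f\rangle\le2\,U(S)^{1+\theta}, \tag{8}$$
where $\theta=1/r-1/2\in(0,1/2)$ depends only on $q$.

**Lemma 4** (The unused record leaks). *Consider a two-party protocol with private randomness and transcript $\Pi$. Suppose that:*

*(a) $I(Z;\Pi)\le D$ when $A$ and $Z$ are drawn independently from their marginals;*

*(b) on a lookup, Bob outputs $J$ with probability at least $1-\delta$.*

*Put $M=n/(13000D)$ and $K=M^\theta/1000$, and assume $M\ge2$. From $\Pi$, $X$ and fresh randomness, one can construct a set $\mathcal T\subseteq\Omega$ such that $\kappa(\mathcal T\mid X)\le1/K$ always holds and, on a lookup, $\Pr[X'\in\mathcal T]\ge0.38-\delta$.*

*Proof.* **Four experiments.** In each experiment $(X,X')\sim\kappa$. Under $\mathbb P$, the inputs form the lookup built from this pair. Under $\mathbb P_A$, only Alice's input is built from it. Under $\mathbb P_B$, only Bob's is, and under $\mathbb P_0$, neither is. An input that is not built from the pair is drawn independently from its marginal. Note that $Z$ is marginally uniform.

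**Refining the messages.** At each of Alice's turns, partition $[0,1)$ into intervals whose lengths are the conditional probabilities of her messages under $\mathbb P_0$. She picks a uniform point in the interval of her message. She reveals its binary digits one at a time, until they determine the interval. This takes finitely many steps almost surely. The digits can be generated from $\Pi$ and fresh randomness, so they add no information. Under $\mathbb P_0$, each digit is a fair coin.

**Likelihood ratios.** The probability of a transcript prefix $\omega$, given the inputs, is a product of a function of $A$ and a function of $Z$. Consequently there are functions $\Gamma_\omega(X,X')$ and $\Theta_\omega(X)$ such that the laws of $(\omega,X,X')$ under $\mathbb P_A$, $\mathbb P_B$ and $\mathbb P$ have densities
$$\Gamma_\omega,\qquad\Theta_\omega,\qquad\Gamma_\omega\Theta_\omega$$
with respect to $\mathbb P_0$. The function $\Gamma_\omega$ is symmetric.

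Put $L_\omega(X)=\sum_{Y}\kappa(Y\mid X)\Gamma_\omega(X,Y)$. For each fixed record, $L$ is a nonnegative $\mathbb P_0$-martingale starting at $1$. For each $\omega$, its average over $U$ is $1$. It does not change at Bob's steps, and it at most doubles at Alice's steps because her digits are fair.

Let $\tau(Y)$ be the first time that $L(Y)\ge M$, and write $\tau=\tau(X)$. Let $\tau'$ be the first time that $\Theta(X)\ge6/5$. These times are infinite if the threshold is never reached. Up to and including time $\tau$, we have $L(X)\le2M$. We now bound four bad events under $\mathbb P$.

**Event 1: $\tau'<\infty$ and $\tau'\le\tau$.** The entries of $Z$ are independent, so (a) gives
$$I_{\mathbb P_B}(\Pi;X)=\frac1n\sum_jI(\Pi;z_j)\le\frac Dn.$$
The left side is the divergence between the laws of $(\Pi,X)$ under $\mathbb P_B$ and $\mathbb P_0$. Let $p$ and $p_0$ be the probabilities of $\{\tau'<\infty\}$ under these laws. Then $p_0\le5p/6$, so the divergence is at least
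$$p\ln(p/p_0)-p+p_0\ge p\big(\ln\tfrac65-\tfrac16\big)\ge p/64.$$
The density of $(\omega,X)$ under $\mathbb P$ with respect to $\mathbb P_B$ is $L_\omega(X)$. Thus Event 1 has probability at most $2Mp\le128MD/n$.

**Event 2: $\tau=\infty$ and Bob outputs $J$.** The same density applies when $Z$ and Bob's output are included. Under $\mathbb P_B$, the label $J$ is independent of $Z$, $\Pi$ and Bob's output. So Event 2 has probability at most $M/n$. Events 1 and 2 together have probability at most $0.01$.

**Event 3: $\tau<\tau'$ and $\tau<\tau(X')$.** At time $\tau<\tau'$, the density of $\mathbb P$ with respect to $\mathbb P_A$ is below $6/5$. The law $\mathbb P_A$ is invariant under exchanging $X$ and $X'$. So this event has probability at most $\frac65\cdot\frac12=0.6$.

**Event 4: $\tau(X')\le\tau<\tau'$ and $\Gamma_\tau(X,X')<2KM$.** Let $S=\{Y:\tau(Y)<\infty\}$. Take independent uniform records $Y_1,Y_2$ under $\mathbb P_0$. The maximal inequality gives $\Pr[\tau(Y_1)<\infty]\le1/M$.

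Condition on $Y_1$ and on the prefix $\omega$ at time $\tau(Y_1)$. The probability that $L(Y_2)$ is at least $M$ then or later is at most the average of $L_\omega/M$, which is $1/M$. By symmetry between $Y_1$ and $Y_2$,
$$\mathbb E_0\,U(S)^2\le2/M^2.$$
Under $\mathbb P_0$, the pair $(X,X')$ is independent of the transcript. By (8) and Jensen's inequality, both records lie in $S$ with probability at most $4M^{-1-\theta}$. So Event 4 has probability at most
$$\tfrac65\cdot2KM\cdot4M^{-1-\theta}\le0.01.$$

**The set.** If $\tau<\infty$, put $\mathcal T=\{Y:\Gamma_\tau(X,Y)\ge KL_\tau(X)\}$. Otherwise put $\mathcal T=\emptyset$. Markov's inequality gives $\kappa(\mathcal T\mid X)\le1/K$.

Suppose Bob is correct and none of the four events occurs. Then $\tau<\infty$, $\tau<\tau'$ and $\tau(X')\le\tau$. Hence $\Gamma_\tau(X,X')\ge2KM\ge KL_\tau(X)$, so $X'\in\mathcal T$. This has probability at least $1-\delta-0.62$. $\square$

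From now on, let $b=\lceil1600\ln n\rceil$. Call a table *separated* if
$$\langle z_j,z_j-z_{j'}\rangle\ge b/4\qquad\text{for all }j\ne j'. \tag{9}$$
This implies $\|z_j-z_{j'}\|^2\ge b/2$. For a uniform table, the $b$ summands in (9) are independent, lie in $[-1/4,2]$, and have mean at least $1/3$. By Hoeffding's inequality, the table is separated except with probability $n^2e^{-b/400}\le n^{-2}$. We fix one separated table $(c_1,\dots,c_n)$ as a public code for the labels.

**Proposition 1** (Many lookups). *For every $q$ there are $n_0,c>0$ such that the following holds. Let $n\ge\max(n_0,D^2)$ and $W\le n$. Let $B_1$ be a function of $W$ lists and $B_2$ a function of $W$ tables, such that any two such blocks form an instance of a given class. Suppose that, whenever the inputs form $W$ lookups with separated tables:*

*(i) $\mathrm{sol}(B)$ is determined by the planted records and their positions in the lists;*

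*(ii) from her part of any $\varepsilon$-optimal policy, agent 2 can guess the planted labels with average error probability at most $0.01$.*

*Then every protocol that is $\varepsilon$-accurate on the class and has disclosure at most $D$ satisfies $\mathrm{Leak}_2\ge cWb$.*

*Proof.* Draw $W$ independent lookups. The event $\mathcal G$ that all tables are separated fails with probability at most $1/n$.

Fix $w\le W$ and condition on the planted records of the other lookups. Alice can then sample the other lists privately, and Bob can sample the other tables privately. Let Alice simulate agent 1 and the lead, and let Bob simulate agent 2. This gives a protocol for lookup $w$ with transcript $\Pi_2$.

If the inputs of lookup $w$ are drawn independently, then $B_1$ and $B_2$ are independent. Thus
$$I(Z_w;\Pi_2)\le I(B_2;\Pi_2\mid B_1)\le D,$$
which is condition (a) of Lemma 4. By (ii), the error $\delta$, averaged over $w$ and the conditioning, is at most $1/3+0.01+1/n$. Lemma 4 now gives sets $\mathcal T_w$.

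Take as prior the law of the instance conditioned on $\mathcal G$, and let $p_w=\Pr[X'_w\in\mathcal T_w\mid\mathcal G]$. The average of the $p_w$ is at least $0.37-1/3-2/n$, which exceeds $0.03$ for large $n_0$.

Let $\mathcal D$ consist of all tables, all planted records and their positions. Under our prior and given $\mathcal D$, the records $X'_w$ are independent with laws $\kappa(\cdot\mid X_w)$. Each $\mathcal T_w$ is computed from $\mathcal D$, $\Pi_2$ and fresh randomness. A conditionally independent copy of $X'_w$ would lie in $\mathcal T_w$ with probability at most $1/K$. Data processing therefore gives
$$I(X'_w;\Pi_2\mid\mathcal D)\ge p_w\ln K-\ln2.$$

By (i), $\mathcal D$ determines $B_2$ and $\mathrm{sol}(B)$. The transcript depends on the lookups only through $B$. Using conditional independence of the $X'_w$, we obtain
$$\mathrm{Leak}_2\ge I(X'_1,\dots,X'_W;\Pi_2\mid\mathcal D)\ge\sum_wI(X'_w;\Pi_2\mid\mathcal D)\ge W(0.03\ln K-\ln2).$$
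Finally, $n\ge D^2$ gives $\ln K\ge\frac\theta2\ln n-O(1)$, and $b=O(\ln n)$. $\square$

## D PROOF OF THEOREM 2

Put
$$\beta=\gamma^2,\quad\eta=\beta/16,\quad q=\lceil128/\beta^2\rceil,\quad n=\lceil(D+k)^2\rceil,\quad W=\lfloor k/(4b)\rfloor.$$
For large $k_0$, the assumption on $D$ gives $4b\le k$. Hence $Wb\ge k/8$, and the size conditions of Proposition 1 hold. We build a separate MDP for each lookup and let $\Xi$ be uniform on all incoming states. We first use rewards in $[-2,2]$ and halve them at the end.

**States** For each lookup, each agent has $2b$ incoming states $(l,\pm)$, with $l\in[b]$. She also has one outgoing state for each incoming state of the other agent. An outgoing state has a single action with zero reward, which leads to the corresponding incoming state. A passage from one agent's incoming state to the other's thus has discount $\beta$.

For $z\in[-1,1]^b$, *routing by $z$* means reaching the other agent's state $(l,\pm)$ with probability $(1\pm z(l))/(2b)$. If those states have values $\pm y(l)$, the expected value reached is $\langle z,y\rangle/b$.

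**Actions** At her state $(l,\pm)$, agent 1 has an action for each record $(j,\hat x)$ in her list. It routes by $c_j$ and pays
$$\pm\hat x(l)-\beta\eta\|c_j\|^2/b.$$
At her state $(l,\pm)$, agent 2 has an action for each $j\in[n]$. It routes by $z_j$ and pays
$$\pm\eta c_j(l)-\beta\|z_j\|^2/b.$$

**The optimum** Let $(J,x)$ be the planted record, and suppose the table is separated. Assign values $\pm x(l)$ to the incoming states of agent 1 and $\pm\eta c_J(l)$ to those of agent 2. Under these values, the advantage of agent 2's action $j$ is
$$\pm\eta\big(c_j(l)-c_J(l)\big)-\beta\langle z_j,z_j-z_J\rangle/b.$$
This is zero for $j=J$. By (9), it is at most $2\eta-\beta/4=-\beta/8$ otherwise. The advantage of agent 1's action $(j,\hat x)$ is
$$\pm\big(\hat x(l)-x(l)\big)-\beta\eta\langle c_j,c_j-c_J\rangle/b.$$
This is zero for the planted record and at most $1/q-\beta^2/64<0$ for the other one.

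The assigned values therefore solve the Bellman optimality equation. The unique optimal policy plays the planted record at every incoming state. The rewards and transitions of its actions depend only on $(J,x)$, which proves (i).

**Decoding** The loss of a policy is the occupancy-weighted sum of its actions' disadvantages, and occupancy is at least the initial mass. Agent 2 guesses each label by drawing a uniform incoming state of that lookup and sampling her policy there. Her states carry half of the initial mass. After the rewards are halved, the loss is at least $\beta/32$ times her average error probability. Since $\varepsilon\le\beta/3200$, condition (ii) holds.

Proposition 1 gives $\mathrm{Leak}_2\ge cWb\ge ck/8$. $\square$

## E PROOF OF THEOREM 3

### E.1 Lower Bound

Put $\delta=1/30$, $q=400$ and
$$L=\Big\lfloor\log_{900}\frac1{1000\varepsilon}\Big\rfloor,\qquad n=\lceil(D+dL)^2\rceil,\qquad m=\Big\lfloor\frac d{2b}\Big\rfloor.$$
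The assumptions give $L=\Theta(\ln(1/\varepsilon))$ and, for large $d_0$, $2b\le d$. We use $W=mL\le n$ lookups, indexed by $(s,t)\in[m]\times[L]$.

**The blocks** Each agent has $m$ start states and one absorbing state with zero reward and features. The initial distribution is uniform on the $2m$ start states, and every action leads to the agent's absorbing state.

An action at start state $s$ is a sequence $Y=((j_t,\hat x_t))_{t\le L}$ that selects one of the agent's records from each lookup $(s,t)$. The records of agent 2 are the pairs $(j,z_j)$. Define
$$\varphi(Y)=\frac1{\sqrt b}\sum_t\delta^t\hat x_t,\qquad\psi(Y)=\frac\delta{\sqrt b}\sum_t\delta^tc_{j_t},$$
and
$$G_1=(3\varphi,\psi),\qquad r_1=\tfrac12\big(15\|\varphi\|^2-\|\psi\|^2\big),$$
$$G_2=(\varphi,3\psi),\qquad r_2=\tfrac12\big(15\|\psi\|^2-\|\varphi\|^2\big).$$
For agent $i$, the action $Y$ pays $2r_i(Y)$. Its feature vector is $2\sqrt m\,G_i(Y)$ in the $s$-th group of $2b$ coordinates and zero elsewhere.

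Since $\|\varphi\|,\|\psi\|\le1/29$, the instance belongs to $\mathcal Q_d$. Its objective is the average over $s$ of
$$\mathbb E r_1+\mathbb E r_2+\rho(\mathbb E G_1,\mathbb E G_2),$$
where the expectations are over the two agents' actions at $s$.

**The optimum** Fix $s$. Let $Y^*$ be the sequence of planted records, with associated vectors $\varphi^*,\psi^*$. When both agents play $Y^*$,
$$\nabla_1\rho=(-5\varphi^*,\psi^*),\qquad\nabla_2\rho=(\varphi^*,-5\psi^*).$$
Consider the linearized score $r_i(Y)+\langle\nabla_i\rho,G_i(Y)\rangle$. Write $\Delta\varphi=\varphi(Y)-\varphi^*$ and $\Delta\psi=\psi(Y)-\psi^*$. The score of $Y^*$ exceeds that of $Y$ by
$$\mathrm{gap}_1(Y)=\tfrac12\big(\|\Delta\psi\|^2-15\|\Delta\varphi\|^2\big),\qquad\mathrm{gap}_2(Y)=\tfrac12\big(\|\Delta\varphi\|^2-15\|\Delta\psi\|^2\big).$$

Suppose the tables are separated, and let $t$ be the first level at which $Y$ differs from $Y^*$. The labels at level $t$ are then different. For agent 2, separation gives
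$$\|\Delta\varphi\|\ge\Big(\frac1{\sqrt2}-\frac2{29}\Big)\delta^t\ge0.6\,\delta^t,\qquad\|\Delta\psi\|\le\frac2{29}\delta^t\le0.1\,\delta^t.$$
Hence $\mathrm{gap}_2\ge0.1\,\delta^{2t}$.

For agent 1, separation of the public code gives $\|\Delta\psi\|\ge0.6\,\delta^{t+1}$. The numerical parts of her two records are within $1/q$ in $\ell_\infty$ at every level, so
$$\|\Delta\varphi\|\le\frac{30}{29q}\delta^t\le0.1\,\delta^{t+1}.$$
Hence $\mathrm{gap}_1\ge0.1\,\delta^{2t+2}$.

By concavity, any policy falls short of the planted policy by at least the average over $s$ of $\mathbb E\,\mathrm{gap}_1+\mathbb E\,\mathrm{gap}_2$. The planted policy is therefore the unique optimum, which proves (i).

**Decoding** Agent 2 samples an action at each start state and reads off its labels. For an $\varepsilon$-optimal policy, her average error probability is at most $10\varepsilon\cdot900^L\le0.01$. This proves (ii). Proposition 1 gives $\mathrm{Leak}_2\ge cmLb=\Omega(d\ln(1/\varepsilon))$.

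### E.2 Upper Bound

Let $f_i(g)$ be the largest return that agent $i$ can earn with contribution $g$, and let it be $-\infty$ if $g$ is unattainable. This function is concave and upper semicontinuous. The team maximizes $f_1+f_2+\rho$. Let $g^*$ be the maximizer.

The agents start from reports $\hat g_1^0=\hat g_2^0=0$. In each round, each agent computes her best response to the other's report:
$$g_i^{t+1}=\arg\max_g\ f_i(g)+\langle g,\hat g_{3-i}^t\rangle-\|g\|^2.$$
The maximized function is $2$-strongly concave, so the response is $\frac12$-Lipschitz in the report. Also, $g_i^*$ is the best response to $g_{3-i}^*$.

Suppose $\|\hat g_i^t-g_i^*\|\le(3/4)^t$ for both agents, as holds at $t=0$. Then $\|g_i^{t+1}-g_i^*\|\le\frac12(3/4)^t$, so $g_i^{t+1}$ lies within $2(3/4)^t$ of $\hat g_i^t$. Agent $i$ reports the nearest point $\hat g_i^{t+1}$ of a public $\frac14(3/4)^t$-net of this ball, and the lead forwards it. The net has at most $17^d$ points, so this takes $O(d)$ bits. It also preserves the invariant.

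By the optimality conditions, the team objective has the supergradient
$$\big(g_2^{t+1}-\hat g_2^t,\ g_1^{t+1}-\hat g_1^t\big)$$
at $g^{t+1}$. The loss at $g^{t+1}$ is therefore $O((3/4)^{2t})$. After $O(\ln(1/\varepsilon))$ rounds, each agent outputs a stationary policy that attains her last response. $\square$
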